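# Exact Conditions for Finite Completability of Sparsely Sampled Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generic matrices whose columns form $k$ known blocks lying in nested subspaces of dimensions $r_1<\dots<r_k$. We show that the sampling condition given by Ashraphijuo and Wang for finite completability is sufficient but not necessary, and we replace it with a combinatorial formula for the dimension of the set of completions. The formula is computable in deterministic polynomial time. It is exact when the columns of block $i$ have $r_i$ or $r_i+1$ samples. More samples are allowed in columns whose supports repeat often enough, and in $r_i-r_{i-1}$ further columns of each block. Without this last allowance, the formula extends to non-nested subspaces built from shared generic factors, provided each subspace is spanned by data columns. A second formula covers nested unions with at most $r_k+1$ samples per row. In contrast, for all fixed ranks with $k\ge2$ and $r_{k-1}\ge2$, allowing $r_k+2$ samples per column in the last block makes finite completability polynomial-time equivalent to symbolic determinant identity testing. We also give a sufficient condition for unique completability.

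## Introduction

Low-rank matrix completion recovers missing data by assuming that all columns lie in one subspace (Candès and Recht 2009). Heterogeneous data are often better described by a union of subspaces (Eriksson, Balzano, and Nowak 2012). We assume that the subspace containing each column is specified, and ask which sampling patterns determine a generic matrix up to finitely many choices.

The literature on a single subspace follows several approaches. Convex relaxation gives recovery guarantees under incoherence and random sampling (Candès and Recht 2009). Jacobian rank gives a randomized test for any fixed pattern (Singer and Cucuringu 2010; Király, Theran, and Tomioka 2015). Combinatorial characterizations exist for rank at most two (Singer and Cucuringu 2010; Bernstein 2017), corank at most three (Brakensiek et al. 2024), and $r+1$ samples per column in rank $r$ (Pimentel-Alarcón, Boston, and Nowak 2016). Tsakiris (2023) revisited the last analysis and gave a sufficient condition based on partitioning the columns. Several simultaneous rank constraints were considered for multi-view data (Ashraphijuo, Wang, and Aggarwal 2017) and for nested subspaces (Ashraphijuo and Wang 2018). Theorem 1 of the latter paper, stated as a necessary and sufficient condition, is our starting point.

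That condition counts each block separately, although a column in a large subspace also constrains the smaller ones. In this paper we account for this interaction. Call the number of samples in a column beyond the dimension of its subspace its *surplus*. We determine the dimension of the set of completions for a class of patterns that includes all those of surplus at most one. For nested unions we also treat patterns with at most $r_k+1$ samples per row. We do not obtain a combinatorial characterization of every pattern. Instead we prove that, when $k\ge2$ and $r_{k-1}\ge2$, surplus two already encodes Edmonds' symbolic determinant problem.

Our positive results use theorems of Rado (1942) and Lovász (1977), a combination that Tanigawa (2012) applied to body-rod-bar frameworks. The reduction uses classical von Staudt arithmetic.

## Problem Statement

Let $U=VT$ with $V\in\mathbb R^{m\times R}$ and $T\in\mathbb R^{R\times n}$. Write $V_a$ for row $a$ of $V$, $t_j$ for column $j$ of $T$, and $\mathbb R^I$ for the vectors supported on $I$. Each column $j$ has a prescribed nonempty set of factors $I_j\subseteq[R]$ with $|I_j|\le m$, and we require $t_j\in\mathbb R^{I_j}$. Thus column $j$ of $U$ lies in $S_j=V\mathbb R^{I_j}$. Put $M=\sum_j|I_j|$.

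The union is *nested* if there are integers $0=r_0<r_1<\dots<r_k=R<m$ and $0=n_0<\dots<n_k=n$ such that $I_j=[r_i]$ on block $i=\{n_{i-1}+1,\dots,n_i\}$. We then write $d_i=r_i-r_{i-1}$ and $s_i=n_i-n_{i-1}$. In this case the products $VT$ are exactly the matrices whose first $n_i$ columns have rank at most $r_i$ for every $i$.

Throughout, the free entries of $V$ and $T$ are *generic*, that is, algebraically independent over $\mathbb Q$. All conclusions therefore hold with probability one under any absolutely continuous distribution of these entries.

A set of columns *fills* $I\subseteq[R]$ if it contains distinct columns $j_l$, $l\in I$, with $l\in I_{j_l}\subseteq I$. The vectors $t_{j_l}$ then form a basis of $\mathbb R^I$.

**Assumption 1:** Every $I_j$ is filled by some set of columns.

For a nested union this says $s_i\ge d_i$ for all $i$, which is needed for the ranks $r_i$ to be attained.

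Let $\Omega\subseteq[m]\times[n]$ be the sampling pattern, and let $\omega_j$ be the set of rows sampled in column $j$. A *completion* is a matrix $V'T'$ of the prescribed form that agrees with $U$ on $\Omega$. The surplus of column $j$ is $|\omega_j|-|I_j|$.

**Assumption 2:** Every surplus is nonnegative.

This is necessary for finite completability, since a column with negative surplus can be moved inside $S_j$ without changing its samples.

**Problem (i):** Determine from $\Omega$ the dimension of the set of completions, and in particular whether this set is finite.

**Problem (ii):** Find conditions on $\Omega$ under which $U$ is the only completion.

## Deterministic Conditions for Finite Completability

We first express the dimension of the set of completions through a sum of linear spaces, one for each column. We then compute the dimensions of such sums from the pattern, which leads to the main theorem. The last two subsections treat sparsely sampled rows and columns of surplus two.

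### Geometry

Let $\Phi(V,T)=VT$, and let $\Phi_\Omega$ retain only the sampled entries. Let $\mathcal X$ be the complex Zariski closure of the image of $\Phi$. At the generic pair $(V,T)$, define
$$\Delta=\operatorname{rank}d\Phi-\operatorname{rank}d\Phi_\Omega .$$
The following is the usual Jacobian criterion.

**Lemma 1.** *The completions lie in a complex algebraic set of dimension $\Delta$. They include a real manifold of dimension $\Delta$ through $U$. In particular, $U$ is finitely completable if and only if $\Delta=0$.*

*Proof.* The variety $\mathcal X$ is irreducible and defined over $\mathbb Q$. In characteristic zero, the two ranks are the dimensions of $\mathcal X$ and of its projection to $\mathbb C^\Omega$. The fiber over the generic point $U_\Omega$ of the projection therefore has dimension $\Delta$.

Both ranks are constant near $(V,T)$. Hence the real fiber of $\Phi_\Omega$ is locally a manifold with tangent space $\ker d\Phi_\Omega\supseteq\ker d\Phi$, and $\Phi$ has constant rank $\Delta$ on it. The constant rank theorem gives the second claim. ∎

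In the nested case, the completions near $U$ attain all the ranks $r_i$. Requiring equality in the rank constraints, as Ashraphijuo and Wang do, therefore does not affect finite completability.

### Polynomials and Finite Completability

Each sample gives one polynomial equation in $(V,T)$. We linearize these equations and eliminate the variables of $T$.

**Definition 1.** The *constraint space* of column $j$ is $A_j=\mathbb R^{\omega_j}\cap S_j^\perp$. Define the following subspaces of $\mathbb R^m\otimes\mathbb R^R=\mathbb R^{m\times R}$:
$$L=\sum_jA_j\otimes t_j,\qquad L^*=\sum_jS_j^\perp\otimes\mathbb R^{I_j}.$$
Put $N'=\dim L^*$.

Under Assumption 2, restriction to $\omega_j$ is injective on $S_j$, so $\dim A_j$ is the surplus of column $j$. For a nested union, splitting $L^*$ along the standard basis $e_1,\dots,e_R$ gives
$$N'=\sum_{i=1}^kd_i(m-r_i).$$

**Definition 2.** Column $j$ is *saturated* if the columns $j'$ with $\omega_{j'}\supseteq\omega_j$ fill $I_j$.

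For example, a column is saturated if its pair $(\omega_j,I_j)$ occurs at least $|I_j|$ times.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. If $j$ is saturated, then $A_j\otimes\mathbb R^{I_j}\subseteq L$. Moreover, $\dim\mathcal X=M+N'$ and $\Delta=N'-\dim L$.*

*Proof.* If $\omega_{j'}\supseteq\omega_j$ and $I_{j'}\subseteq I_j$, then $A_j\subseteq A_{j'}$. For a saturated $j$ the corresponding vectors $t_{j'}$ span $\mathbb R^{I_j}$, which proves the first claim.

We have $d\Phi_\Omega(X,Y)=(XT+VY)_\Omega$. The variables $Y$ contribute the space $\bigoplus_jS_j|_{\omega_j}$, of dimension $M$, whose annihilator is $\bigoplus_jA_j$. A vector $\alpha\in A_j$ induces the functional $X\mapsto\alpha^\top Xt_j$. Thus $\operatorname{rank}d\Phi_\Omega=M+\dim L$.

When all entries are sampled, every column is saturated by Assumption 1, and $L$ becomes $L^*$. Hence $\operatorname{rank}d\Phi=M+N'$. ∎

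### Constraint Spaces

The next lemma is the Dilworth truncation theorem of Lovász (1977), in iterated form. We write $x^+=\max(x,0)$.

**Lemma 3.** *Let $(D_j)_{j\in J}$ be finitely many subspaces. Let $H$ be the common kernel of $d\ge1$ linear forms whose coefficients are algebraically independent over a field of definition of these subspaces. Then*
$$\dim\sum_{j\in J}(D_j\cap H)=\min_\Pi\sum_{P\in\Pi}\Big(\dim\sum_{j\in P}D_j-d\Big)^+,\tag{1}$$
*where $\Pi$ ranges over the partitions of $J$. Given an oracle for $P\mapsto\dim\sum_{j\in P}D_j$, the minimum is computable in deterministic polynomial time.*

*Proof.* Subspaces of dimension at most $d$ can be discarded without changing either side, after which the positive parts are unnecessary. The case $d=1$ is then Lovász's theorem; Raz and Wigderson (2019, Sections 5–7) give a full proof.

For general $d$, the inequality $\le$ follows from $\sum_{j\in P}(D_j\cap H)\subseteq(\sum_{j\in P}D_j)\cap H$. For $\ge$, apply the case $d=1$ to the last form, and apply induction inside each resulting part. Then use $(\sum x_i-1)^+\ge\sum(x_i-1)^+$ for nonnegative integers $x_i$.

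Finally, the minimum over partitions of a sum of values of a submodular function is computable in oracle polynomial time (Frank and Tardos 1988; Schrijver 2003, Chapter 48). ∎

**Definition 3.** For a nonempty set $P$ of columns, let
$$g(P)=\Big|\bigcup_{j\in P}\omega_j\Big|,\qquad \kappa(P)=\Big|\bigcap_{j\in P}I_j\Big|.$$
For a set $J$ of columns, let
$$\nu(J)=\min_\Pi\sum_{P\in\Pi}\big(g(P)-\kappa(P)\big),$$
where $\Pi$ ranges over the partitions of $J$, and $\nu(\emptyset)=0$.

In a nested union, $\kappa(P)$ is the smallest rank occurring in $P$.

**Lemma 4.** *Under Assumption 2, $\dim\sum_{j\in J}A_j=\nu(J)$, and $\nu(J)$ is computable in deterministic polynomial time.*

*Proof.* The map $\alpha\mapsto(\alpha,V^\top\alpha)$ identifies $\mathbb R^m$ with
$$H=\ker[\,V^\top\mid-\mathrm{Id}_R\,]\subseteq\mathbb R^m\oplus\mathbb R^R .$$
It sends $A_j$ onto $D_j\cap H$, where $D_j=\mathbb R^{\omega_j}\oplus\mathbb R^{[R]\setminus I_j}$.

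Multiplying the defining matrix of $H$ on the left by a new generic $R\times R$ matrix makes all its entries algebraically independent, and leaves $H$ unchanged. So Lemma 3 applies with $d=R$. Since $\dim\sum_{j\in P}D_j=g(P)+R-\kappa(P)$ and $g(P)\ge\kappa(P)$, formula (1) gives $\nu(J)$. ∎

Thus constraint spaces belonging to different subspaces $S_j$ are all sections by one generic space $H$. After this embedding, Lemma 4 also follows from the generic intersection formula of Brakensiek, Gopi, and Makam (2023, Theorem 1.15).

### Algebraic Independence

We use the defect form of the theorem of Rado (1942), applied in the quotient by $E_0$.

**Lemma 5 (Rado).** *Let $E_0$ and $E_j$, $j\in F$, be finitely many subspaces, and fix a spanning set of each $E_j$, $j\in F$. The largest dimension obtainable by adjoining to $E_0$ at most one vector from each spanning set is*
$$\min_{J\subseteq F}\Big(|F\setminus J|+\dim\big(E_0+\textstyle\sum_{j\in J}E_j\big)\Big).$$

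**Definition 4.** A *splitting* partitions the columns into three possibly empty sets:

- a set $\Sigma$ of saturated columns;
- a set $K$ of *pinned* columns, each assigned a factor $\phi(j)\in I_j$;
- a set $F$ of *free* columns.

For $J\subseteq F$, define
$$\rho(J)=\sum_{l=1}^R\nu\Big(\{j\in J\cup\Sigma:l\in I_j\}\cup\phi^{-1}(l)\Big),$$
and put
$$\lambda=\min_{J\subseteq F}\big(|F\setminus J|+\rho(J)\big).\tag{2}$$

The *trivial splitting* has $F=[n]$. For a nested union it gives $\rho(J)=\sum_id_i\,\nu(J\setminus[n_{i-1}])$.

We can now state the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and fix a splitting.*

*(a) For every pattern, $\Delta\le N'-\lambda$.*

*(b) Suppose that every free column has surplus at most one. Suppose also that either $K=\emptyset$, or the union is nested, $\phi$ is injective, and $r_{i-1}<\phi(j)\le r_i$ for each pinned column $j$ of block $i$. Then*
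$$\Delta=N'-\lambda .$$
*In particular, $U$ is finitely completable if and only if $|F\setminus J|+\rho(J)\ge N'$ for every $J\subseteq F$.*

*(c) The numbers $N'$ and $\lambda$ are computable in deterministic time polynomial in $m$, $n$ and $R$.*

*Proof.* Put $E_j=A_j\otimes\mathbb R^{I_j}$ and
$$E_0=\sum_{j\in\Sigma}E_j+\sum_{j\in K}A_j\otimes e_{\phi(j)} .$$
All these spaces split along $e_1,\dots,e_R$. Lemma 4 therefore gives
$$\dim\Big(E_0+\sum_{j\in J}E_j\Big)=\rho(J)\qquad(J\subseteq F).\tag{3}$$

(a) By Lemma 2,
$$L=\sum_{j\in\Sigma}E_j+\sum_{j\notin\Sigma}A_j\otimes t_j .$$
The spaces $A_j$ and $E_j$ depend only on $V$. Specializing the generic vectors $t_j$ in this expression cannot increase its dimension.

Set $t_j=e_{\phi(j)}$ for $j\in K$. For $j\in F$, the space $E_j$ is spanned by the tensors $\alpha\otimes e_l$ with $\alpha\in A_j$ and $l\in I_j$. By Lemma 5 and (3), we can select at most one such tensor per free column so that, together with $E_0$, they span a space of dimension $\lambda$. Set $t_j=e_l$ when $\alpha\otimes e_l$ is selected for $j$. This shows $\dim L\ge\lambda$, and Lemma 2 gives (a).

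(b) Let $G$ be obtained from the $R\times R$ identity by replacing column $\phi(j)$ with $t_j$ for each $j\in K$. Its determinant is a polynomial that equals one when $t_j=e_{\phi(j)}$ for all $j\in K$, so $G$ is invertible. The hypothesis on $\phi$ ensures that $G$ preserves every $\mathbb R^{I_j}$.

The space $\sum_jA_j\otimes G^{-1}t_j$ has the same dimension as $L$. Fix $J\subseteq F$. The summands indexed by $\Sigma\cup K\cup J$ lie in the space in (3), and each other summand has dimension at most one. Hence $\dim L\le\rho(J)+|F\setminus J|$. Minimizing over $J$ and using (a) proves (b).

(c) Lemma 4 evaluates $\rho$ in polynomial time. Applied to the fully sampled pattern, it also evaluates $N'$. By (3), $\rho$ is submodular. So (2) is a submodular function minimization, which takes polynomial time (Schrijver 2003, Chapter 45). ∎

For a nested union, part (b) allows any number of samples in the saturated columns and in $d_i$ further columns of block $i$. When every surplus is at most one, the condition takes the following form.

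**Corollary 1.** *Suppose that Assumption 1 holds and every surplus is zero or one. Then $U$ is finitely completable if and only if one can choose $N'$ columns of surplus one, and give each chosen column $j$ a color in $I_j$, so that every nonempty set $P$ of columns of one color satisfies*
$$g(P)\ge|P|+\kappa(P).\tag{4}$$

*Proof.* Use the trivial splitting, and let $\alpha_j$ span $A_j$. By Theorem 1 and Lemma 5, $\Delta=0$ exactly when there are $N'$ independent tensors $\alpha_j\otimes e_l$, with $l\in I_j$, from distinct columns. Regard $l$ as the color. The tensors are independent exactly when every color class $J$ has $\nu(J)=|J|$. By Definition 3, this is equivalent to (4). ∎

**Corollary 2.** *Consider a nested union satisfying Assumption 1, and put $r_{k+1}=m$. A finitely completable pattern with every surplus at most one exists if and only if*
$$\sum_{i=p}^qs_i\ \ge\ \sum_{i=p}^qd_i(r_{q+1}-r_i)\qquad\text{for all }1\le p\le q\le k .$$

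*Proof.* The space $S_j^\perp$ is spanned by vectors supported on $|I_j|+1$ rows. By the preceding proof, a suitable pattern exists exactly when we can select $N'$ independent tensors $\alpha\otimes e_l$ from distinct columns, with $\alpha$ such a vector and $l\in I_j$. By Lemma 5, this means
$$n-|J|\ge N'-\dim\sum_{j\in J}S_j^\perp\otimes\mathbb R^{I_j}\qquad\text{for all }J\subseteq[n].$$
It suffices to consider unions of blocks. The right side is then $\sum_id_i(r_{i'}-r_i)$, where $i'$ is the first index at least $i$ of a block in $J$, or $k+1$ if there is none. Both sides split over the maximal intervals $[p,q]$ of omitted blocks. ∎

**Remark 1.** Theorem 1 of Ashraphijuo and Wang (2018) asks for $N'$ distinct columns, each cut down to $r_i+1$ of its samples, such that every subset $J$ satisfies
$$\sum_id_i\big(g(J_i)-r_i\big)^+\ge|J|,$$
where $J_i$ is the part of $J$ in block $i$ and $g(\emptyset)=0$. Summing over the parts of a partition gives $|J_i|\le d_i\nu(J_i)$. For the trivial splitting, $\rho(J)\ge|J|$ thus holds on these columns, so $\lambda\ge N'$. Their sufficiency claim is therefore a special case of Theorem 1(a).

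Their necessity claim fails for every $k\ge2$ and all ranks, even at surplus one. The condition forces exactly $d_i(m-r_i)$ chosen columns in block $i$, so it needs $s_1\ge r_1(m-r_1)$. Corollary 2 permits $s_1=r_1(r_2-r_1)$, independently of $m$, when the other blocks are large.

For a small example, take $m=3$, $(r_1,r_2)=(1,2)$, $(s_1,s_2)=(1,2)$ and
$$\Omega=\begin{pmatrix}1&1&1\\1&1&1\\0&1&1\end{pmatrix}.$$
Their condition fails, but $\det U=0$ determines the missing entry.

**Remark 2.** For a single subspace, Corollary 1 is a coloring form of the criterion of Pimentel-Alarcón, Boston, and Nowak (2016). The idea of assigning whole columns to factors underlies the sufficient condition of Tsakiris (2023, Theorem 1). That condition is the case of Theorem 1(a) with one subspace and all columns pinned.

### Sparsely Sampled Rows

In a tall matrix, the columns may have large surplus although each row has few samples. For $k\ge2$ the model is not symmetric under transposition, so this case needs a separate formula.

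Consider a nested union, and let $\eta_a$ be the set of columns sampled in row $a$. By Hall's theorem, the columns of $T$ indexed by $\eta_a$ have rank $R$ if and only if
$$|\eta_a\setminus[n_{i-1}]|\ge R-r_{i-1}\qquad(i=1,\dots,k).\tag{5}$$
Under Assumption 1, $T$ has rank $R$. Condition (5) is then necessary for finite completability, since otherwise row $a$ can be changed without changing its samples.

**Definition 5.** For a finite family $\mathcal F$ of sets of columns, put $f_{k+1}(\mathcal F)=0$ and
$$f_i(\mathcal F)=\min_\Pi\sum_{P\in\Pi}\big(f_{i+1}(P)+g_i(P)-d_i\big)^+\qquad(i=k,\dots,1).$$
Here $\Pi$ ranges over the partitions of $\mathcal F$, and $g_i(P)$ counts the columns of block $i$ covered by $P$. For $Q\subseteq[m]$, let $\mathcal F_{Q,i}$ consist of the sets $\eta_a$, $a\in Q$, together with $[n_{i-1}]$.

**Lemma 6.** *Put $W_\eta=\ker T\cap\mathbb R^\eta$. Then $\dim\sum_{\eta\in\mathcal F}W_\eta=f_1(\mathcal F)$.*

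*Proof.* Let $W^i_\eta$ consist of the vectors supported on $\eta\setminus[n_{i-1}]$ and annihilated by rows $r_{i-1}+1,\dots,R$ of $T$. Then $W^{k+1}_\eta=0$ and $W^1_\eta=W_\eta$.

The rows after row $r_i$ vanish on block $i$. Hence $W^i_\eta$ is the intersection of $W^{i+1}_\eta\oplus\mathbb R^{\eta\cap\text{block }i}$ with the kernel of rows $r_{i-1}+1,\dots,r_i$. On the columns after $n_{i-1}$, these $d_i$ rows are generic and independent of the later rows. Lemma 3 and downward induction give $\dim\sum_{\eta\in\mathcal F}W^i_\eta=f_i(\mathcal F)$. ∎

**Theorem 2.** *Consider a nested union satisfying Assumption 1. Suppose that every row satisfies (5) and has at most $R+1$ samples. Then*
$$\Delta=\max_{Q\subseteq[m]}\Big(\sum_{i=1}^kd_i\big(n-R-f_1(\mathcal F_{Q,i})\big)-(m-|Q|)\Big).$$
*For fixed $k$, this is computable in deterministic polynomial time.*

*Proof.* This time eliminate $X$ from $(XT+VY)_\Omega$. By (5), it contributes a space of dimension $mR$, with annihilator $\bigoplus_aW_{\eta_a}$. Therefore
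$$\operatorname{rank}d\Phi_\Omega=mR+\dim\sum_a\operatorname{pr}(V_a\otimes W_{\eta_a}),$$
where $\operatorname{pr}$ keeps only the positions of the free entries of $T$. For $r_{i-1}<l\le r_i$ we have $\operatorname{pr}(e_l\otimes w)=e_l\otimes\pi_i(w)$, where $\pi_i$ sets the first $n_{i-1}$ coordinates to zero.

Each $W_{\eta_a}$ depends only on $T$ and has dimension at most one. Apply Lemma 5 to the spaces $\operatorname{pr}(\mathbb R^R\otimes W_{\eta_a})$, specializing the rows $V_a$ to standard basis vectors. The lower and upper bounds in the proof of Theorem 1 then give
$$\operatorname{rank}d\Phi_\Omega=mR+\min_Q\Big(m-|Q|+\sum_id_i\dim\pi_i(W(Q))\Big),$$
where $W(Q)=\sum_{a\in Q}W_{\eta_a}$.

For the fully sampled pattern, every row space $W_{\eta_a}$ is $\ker T$, and the rows $V_a$ span $\mathbb R^R$. Hence $\operatorname{rank}d\Phi=mR+\sum_id_i\dim\pi_i(\ker T)$. The kernel of $\pi_i$ on $\ker T$ is $W_{[n_{i-1}]}$. By Lemma 6,
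$$\dim\pi_i(\ker T)-\dim\pi_i(W(Q))=n-R-f_1(\mathcal F_{Q,i}).$$
Subtracting the two ranks proves the formula.

The function $f_1$ is evaluated by $k$ nested uses of the algorithm in Lemma 3. The optimization over $Q$ is again a submodular minimization. ∎

### Two Surplus Samples

*Edmonds' problem* (Edmonds 1967) asks whether $\det E(y)$ is a nonzero polynomial. Here $E(y)$ is a square matrix whose entries are affine functions of $y_1,\dots,y_q$ with integer coefficients. We encode it first in a network of directions and then in a sampling pattern.

**Definition 6.** A *network* is a connected loopless multigraph with a root $o$ and labeled edges. Labels may repeat. Each label $z$ is given a generic line $\ell_z$ through the origin of $\mathbb R^2$. A *realization* assigns a point $x_u\in\mathbb R^2$ to each vertex so that $x_o=0$ and $x_u-x_{u'}\in\ell_z$ for every edge $uu'$ with label $z$.

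**Lemma 7.** *From $E(y)$ one can construct in polynomial time a network whose space of realizations has dimension $\dim_{\mathbb Q(y)}\ker E(y)$.*

*Proof.* Use $q+3$ labels. After a linear change of coordinates, their lines have slopes $0,\infty,1,y_1,\dots,y_q$, with the $y_i$ algebraically independent. A *register* is a vertex joined to the root with slope $0$, so its position is $(\xi,0)$ for some value $\xi$. The root serves as a register of value zero.

For registers $\xi,\xi',\xi''$ and $\sigma\in\{1,y_1,\dots,y_q\}$, we impose $\xi''=\xi+\sigma\xi'$ with two new vertices $p,p'$.

- Join $p$ to $\xi'$ with slope $\infty$ and to the root with slope $\sigma$. This places $p$ at $(\xi',\sigma\xi')$.
- Join $p'$ to $p$ with slope $0$ and to $\xi$ with slope $1$. This places $p'$ at $(\xi+\sigma\xi',\sigma\xi')$.
- Join $p'$ to $\xi''$ with slope $\infty$.

Take one register for each unknown of the system $E(y)\xi=0$. In each equation, move the terms with negative coefficients to the other side. Compute both sides in new registers, using repeated doubling for the integer coefficients, and equate them through $\xi''=\xi+1\cdot0$. The network has polynomial size, and all added vertices are determined linearly by the unknowns. ∎

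**Theorem 3.** *Fix $k\ge2$ and ranks $r_1<\dots<r_k$ with $r_{k-1}\ge2$. Consider nested unions satisfying Assumption 1, with surplus one in blocks $1,\dots,k-1$ and surplus one or two in block $k$. Deciding finite completability for these patterns is equivalent to Edmonds' problem under deterministic polynomial-time many-one reductions.*

*Proof.* Finite completability says that the Jacobian of $\Phi_\Omega$, whose entries are variables or zeros, has rank at least $M+N'$. For $s\le\min(p,p')$, a $p\times p'$ matrix has rank at least $s$ exactly when it becomes nonsingular after bordering with $p-s$ columns and $p'-s$ rows of new variables. This gives the reduction to Edmonds' problem.

For the converse, take the network of Lemma 7. Put $r=r_{k-1}$ and $d=R-r$. We construct a pattern with
$$\Delta=d\cdot\dim\ker E(y).\tag{6}$$

*The pattern.* The *base rows* are a set $C$ of $r-2$ rows, one row $a_z$ for each label, and a set $B_u$ of $R$ rows for each vertex, all disjoint. Add the following columns and rows.

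1. For each $i<k$, fix $r_i$ base rows. For every other base row $a$, add $r_i$ columns of block $i$ sampled on the fixed rows and $a$.
2. For each $a$ in $C$ or among the rows $a_z$, add $R$ columns of block $k$ sampled on $B_o\cup\{a\}$.
3. For each edge $uu'$ with label $z$, add $(R-1)d$ *gadgets*. A gadget has two new rows $b,c$ and these columns:
   - $r$ columns of block $k-1$ sampled on $C\cup\{a_z,b,c\}$;
   - $d$ columns of block $k$ sampled on $B_u\cup\{b,c\}$;
   - one column of block $k$ sampled on $B_{u'}\cup\{b,c\}$;
   - $r-1$ columns of block $k$ sampled on $B_u\cup\{b\}$.

The pattern has polynomial size, satisfies Assumption 1, and has the required surpluses.

*Normalization.* A matrix $X\in\mathbb R^{m\times R}$ lies in $L^\perp$ exactly when each $Xt_j$ agrees on $\omega_j$ with a vector of $S_j$. Call $X=VG$ *trivial* if $G$ preserves every $\mathbb R^{[r_i]}$. The trivial matrices form a subspace of $L^\perp$ of dimension $\sum_id_ir_i=mR-N'$. By Lemma 2, $\Delta$ is the dimension of $L^\perp$ modulo this subspace.

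In step 1, the coefficient vectors of each group of $r_i$ columns span $\mathbb R^{[r_i]}$. Also, a vector of $V\mathbb R^{[r_i]}$ is determined by its entries on the $r_i$ fixed rows. So step 1 says that, for each $i<k$, each of the first $r_i$ columns of $X$ agrees on all base rows with a vector of $V\mathbb R^{[r_i]}$.

Call $X$ *reduced* if its first $r$ columns vanish on the base rows and all its columns vanish on $B_o$. The rows of $V$ indexed by $B_o$ form an invertible matrix. Hence every $X\in L^\perp$ becomes reduced after subtracting exactly one trivial matrix. Reduced matrices automatically satisfy step 1, so $\Delta$ is the dimension of the space of reduced matrices satisfying steps 2 and 3.

For a reduced $X$, there are unique matrices $\Lambda_u\in\mathbb R^{R\times d}$ with
$$X_a=(0,\,V_a\Lambda_u)\quad(a\in B_u),\qquad\Lambda_o=0 .$$
Consider a column of block $k$ whose support contains $B_u$. Let $t$ be its coefficient vector and $\tau$ the last $d$ coordinates of $t$. The only vector of $V\mathbb R^R$ agreeing with $Xt$ on $B_u$ is $V\Lambda_u\tau$. The column therefore imposes exactly
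$$X_at=V_a\Lambda_u\tau\qquad\text{for its other sampled rows }a.\tag{7}$$
In particular, step 2 says that $X$ vanishes on $C$ and on all rows $a_z$.

*One gadget.* Let $h_z$ be a nonzero linear form on $\mathbb R^R$ that involves only the first $r$ coordinates and vanishes on $V_a$ for $a\in C\cup\{a_z\}$. It is unique up to scale. Put
$$\beta=h_z(V_c),\qquad\gamma=-h_z(V_b),\qquad w=\beta V_b+\gamma V_c\in\ker h_z .$$
Both $\beta$ and $\gamma$ are nonzero. The constraint space of the gadget's columns in block $k-1$ is spanned by a vector with entries $\beta,\gamma$ in rows $b,c$. Since $X$ vanishes on their other sampled rows, these $r$ columns impose exactly
$$\beta X_b+\gamma X_c=(0,\zeta)\qquad\text{for some row vector }\zeta\in\mathbb R^d .$$

The gadget has $d+1+(r-1)=R$ columns in block $k$, with independent coefficient vectors. Their equations (7) for row $b$ determine $X_b$ and put no restriction on $\Lambda_u$ or $\Lambda_{u'}$. Given these, the equations for row $c$ are equivalent to
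$$\zeta\tau=w\Lambda_u\tau\quad\text{for }d\text{ independent vectors }\tau,\qquad\zeta\tau^*=w\Lambda_{u'}\tau^*,$$
where $\tau^*$ belongs to the column sampled on $B_{u'}\cup\{b,c\}$. Thus $\zeta=w\Lambda_u$. The gadget determines $X_b$ and $X_c$, and imposes the single condition
$$w(\Lambda_u-\Lambda_{u'})\tau^*=0.\tag{8}$$

*One edge.* With the base rows fixed, the map $(V_b,V_c)\mapsto w$ is onto $\ker h_z$: take $V_b\in\ker h_z$ and $h_z(V_c)=1$. Different gadgets use disjoint variables $V_b,V_c,\tau^*$. So the $(R-1)d$ tensors $w\otimes\tau^*$ of an edge form a basis of $\ker h_z\otimes\mathbb R^d$ for some values of these variables, and hence for generic values. Together, the conditions (8) say exactly that each column of $\Lambda_u-\Lambda_{u'}$, viewed as a linear form, is a multiple of $h_z$.

*The network.* The forms in the first $r$ coordinates that vanish on $V_a$ for all $a\in C$ make up a plane. The $h_z$ span generic lines in this plane, because the rows $V_{a_z}$ are generic. Since the network is connected and $\Lambda_o=0$, every column of every $\Lambda_u$ lies in the plane. The reduced elements of $L^\perp$ therefore correspond linearly and bijectively to $d$-tuples of realizations. Lemma 7 gives (6), so the pattern is finitely completable if and only if $\det E(y)\not\equiv0$. ∎

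**Remark 3.** A deterministic polynomial-time criterion for all patterns of surplus at most two would thus derandomize symbolic determinant identity testing. This would imply new circuit lower bounds (Kabanets and Impagliazzo 2004). The obstruction already occurs for ranks $(2,3)$ with at most five samples per column.

## Deterministic Conditions for Unique Completability

We now show that strict inequalities in Theorem 1 give uniqueness. Redundancy is a known route to uniqueness. For a single subspace, Garamvölgyi et al. (2025, Lemma 1.5) show that it suffices for finite completability to survive the deletion of any one row or column. Our condition concerns only the columns, and it places no upper bound on their surplus.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and fix a splitting with $K=\emptyset$. If $\rho(F)=N'$ and*
$$|F\setminus J|+\rho(J)>N'\qquad\text{for every }J\subsetneq F,\tag{9}$$
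*then $U$ is the only completion. The hypothesis can be checked in deterministic polynomial time.*

*Proof.* Write $\operatorname{td}$ for transcendence degree over $\mathbb Q$, representing subspaces by ratios of Plücker coordinates. Theorem 1(a) gives $\Delta=0$, so $\operatorname{td}(U_\Omega)=\dim\mathcal X=M+N'$.

Let $U'=V'T'$ be a completion. Its entries include $U_\Omega$, so it is also a generic point of $\mathcal X$. In particular, the same minors vanish on $U$ and $U'$. By Assumption 1, the columns that fill $I_j$ span $S_j$ in $U$. The same columns of $U'$ therefore span $S'_j=V'\mathbb R^{I_j}$, and $\dim S'_j|_{\omega_j}=|I_j|$.

Thus the tuples $\mathcal S=(S_j)$ and $\mathcal S'=(S'_j)$ are values of one rational map at $U$ and $U'$. The matrix $U$ has transcendence degree $M$ over $\mathbb Q(V)$, and hence at least $M$ over $\mathbb Q(\mathcal S)$. It follows that
$$\operatorname{td}(\mathcal S')=\operatorname{td}(\mathcal S)\le N'.$$

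Let $J$ be the set of $j\in F$ with $S_j|_{\omega_j}=S'_j|_{\omega_j}$. This equality also holds for $j\in\Sigma$, because both spaces are then spanned by sampled data. So $\mathcal A=(A_j)_{j\in J\cup\Sigma}$ is defined over both $\mathbb Q(\mathcal S)$ and $\mathbb Q(\mathcal S')$.

The matrix $V$ is orthogonal to $\sum_{j\in J\cup\Sigma}A_j\otimes\mathbb R^{I_j}$. By (3), it lies in a linear space of dimension $mR-\rho(J)$ defined over $\mathbb Q(\mathcal A)$. Since $\operatorname{td}(V)=mR$, we get $\operatorname{td}(\mathcal A)\ge\rho(J)$. Therefore
$$\operatorname{td}(\mathcal S,\mathcal S')\le\operatorname{td}(\mathcal S)+\operatorname{td}(\mathcal S')-\operatorname{td}(\mathcal A)\le2N'-\rho(J).$$

The samples of column $j$ lie in $S_j|_{\omega_j}\cap S'_j|_{\omega_j}$, which has dimension at most $|I_j|-1$ when $j\in F\setminus J$. Hence
$$M+N'=\operatorname{td}(U_\Omega)\le2N'-\rho(J)+M-|F\setminus J| .$$
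By (9), this forces $J=F$.

Consequently $V'$ is orthogonal to $\sum_jA_j\otimes\mathbb R^{I_j}$. This subspace of $L^*$ has dimension $\rho(F)=N'$, so it equals $L^*$. Thus $S'_j\subseteq S_j$ for all $j$. Restriction to $\omega_j$ is injective on $S_j$, so $U'=U$.

To check (9), for each $j\in F$ minimize its submodular left side over $J\subseteq F\setminus\{j\}$. ∎

**Remark 4.** Take the trivial splitting, and suppose that every surplus is one. The hypothesis of Theorem 4 then says that finite completability survives the loss of the surplus sample of any one column.

For a nested union, Theorem 2 of Ashraphijuo and Wang (2018) needs at least $N'+\sum_i(m-r_i)$ surplus samples. Theorem 4 can apply with $N'+1$. For each $i$, take $d_i$ columns of block $i$ on every window $\{a,\dots,a+r_i\}\subseteq[m]$, and color them $r_{i-1}+1,\dots,r_i$. Add one column of block $k$ sampled on $R+1$ rows that include $1$ and $m$.

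Any $t\ge1$ windows of one color cover at least $t+r_i$ rows, so (4) holds without the added column. Equality requires consecutive windows, and a proper consecutive subfamily misses row $1$ or row $m$. The added column can therefore take over the color of any one other column while preserving (4).

## Conclusions

We obtained an exact, efficiently computable formula for the dimension of the set of completions of a generic union of subspaces with shared factors. Under Assumptions 1 and 2, it applies whenever each unsaturated column has surplus at most one. For nested unions it permits $d_i$ further unrestricted columns in block $i$, and it corrects the earlier characterization. A second formula treats nested unions with at most $r_k+1$ samples per row. When $k\ge2$ and $r_{k-1}\ge2$, the problem with surplus two is equivalent to Edmonds' problem. Our reduction does not cover the ranks $(1,r_2)$, and our condition for unique completability is only sufficient.
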